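\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Br}{Br}

\title[Almost linear sample complexity]{Almost linear sample complexity for almost every analytic activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For almost every restricted analytic activation, and for an explicit family of transcendental ones, we show that networks of depth $L$ with $m$ unrestricted real weights have sample complexity $O((mL^2\log m+\log(1/\delta))/\eps^2)$, with a constant independent of the network. The bound is optimal at every fixed depth $L\ge4$, and ``almost every'' cannot be replaced by ``every''.
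\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

Put $I=[-1,1]$. For a function $f$ on $I$, let $[f]$ be its extension by zero to the real line. When $f$ is analytic near $I$, the function $[f]$ is \emph{restricted analytic}. Other compact intervals give nothing new for neural networks, since weights and biases absorb an affine change of variable.

A binary network with $m$ real weights determines a hypothesis class $\cH$. Usvyatsov \cite{Us} proved that if the activations are restricted analytic, or more generally definable in one o-minimal structure, then empirical and true losses are uniformly $\eps$-close on $\cH$, with probability $1-\delta$, for samples of size
\begin{equation}\label{eq:old}
 \hat C\left[\frac m{\eps^2}\log\frac{2m}{\eps^2}+\frac{\log(4/\delta)}{\eps^2}\right].
\end{equation}
He asked whether the factor $\log(1/\eps)$ can be improved, and whether the dependence on $m$ can be made linear. The constant $\hat C$ comes from the constant in the VC-density estimate $O(k^m)$ for the growth function. It depends on the network, so \eqref{eq:old} does not yet say how sample complexity behaves as the network grows.

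Later results in this generality have the same feature. Kratsios et al.\ \cite{Kr} remove $\log(1/\eps)$ using classical VC theory, with an unspecified constant depending on the architecture. The bounds of Filmus et al.\ \cite{Fi} for classes defined using exponentiation contain a constant depending on the class or on the format of its definition.

Bounds uniform in the network are known for special activations. For the sigmoid and other Pfaffian activations, Karpinski and Macintyre \cite{KM} bound the VC-dimension by $O(m^2u^2)$, where $u$ is the number of nodes. They discuss the obstruction to reaching $O(m\log m)$ in \cite{KM2}. That order is known for piecewise polynomial networks of bounded depth \cite{BMM,Sa,BHLM}, and for one hidden layer of sigmoids on bounded integer inputs \cite{BW}. Depth has to enter, since deep networks can have quadratic VC-dimension \cite{KS}. We know of no published almost linear bound for a transcendental activation that covers all networks of bounded depth, with real inputs and unrestricted weights.

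\smallskip

This note proves such a bound. Take any restricted analytic activation and add to it, on $I$, an arbitrarily small random power series. Almost surely there is a number $K$ such that, for \emph{all} networks with the resulting activation,
\begin{equation}\label{eq:new}
 C\,\frac{mL^2\log(m+K)+\log(1/\delta)}{\eps^2}
\end{equation}
samples suffice (Theorem \ref{thm:main}). Here $L$ is the depth and $C$ is an absolute constant. The network, the distribution and the weights may all be chosen after the activation is drawn. For a perturbation of size $\eta$, the number $K$ is typically of order $\log(1/\eta)$, so \eqref{eq:new} is doubly logarithmic in $1/\eta$. If the arguments of the activation never leave $I$, then $L^2$ improves to $L$.

The theorem allows shared weights and different activations at different nodes. It also applies to perturbations, on the whole line, of $\tanh$, GELU and other common activations (Corollary \ref{cor:line}). For an explicit family of entire functions restricted to $I$, which includes $\sum_j2^{-2^{j^2}}z^j$, we prove \eqref{eq:new} with no randomness and with $K$ absolute (Theorem \ref{thm:explicit}).

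Two lower bounds show how far one can go. First, every non-polynomial restricted analytic activation admits networks of VC-dimension $\Omega(mL\log(m/L))$ for $L\ge4$ (Theorem \ref{thm:lower}). Thus \eqref{eq:new} is optimal at each such fixed depth, and a uniform linear bound is impossible. Second, there are restricted analytic activations for which the VC-dimension of networks with one hidden layer exceeds any prescribed function of $m$ infinitely often (Theorem \ref{thm:bad}). Any version of \eqref{eq:old} that is uniform in the network must therefore exclude some activations. Our results give no new bound for the unperturbed sigmoid, and we do not address the gap between $L$ and $L^2$.

\smallskip

With unrestricted weights, a network can amplify the difference between an activation and its polynomial approximation without limit. We use interpolation to get around this. Finitely many runs of a network evaluate the activation at finitely many points, so a slight change in the coefficients of the approximating polynomial reproduces these runs exactly. The change depends on the runs. However, unless the coefficients lie near a certain algebraic hypersurface, it does not affect which tables of labels can occur. A single polynomial then accounts for all the tables, and we can count them.

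Several ingredients have precedents. Counting layer by layer is due to Bartlett, Maiorov and Meir \cite{BMM} and Sakurai \cite{Sa}. Counting sign matrices with both rows and columns variable goes back to Alon, Frankl and R\"odl \cite{AFR}. Kaloshin and Hunt \cite{KH} use Newton interpolation to study typical perturbations in dynamics. Polynomial B\'ezout bounds for the graph of a random function were obtained by Comte and Yomdin \cite{CY} and Rainer \cite{Ra}. Our explicit examples are Liouville functions in the sense of Wilkie \cite{Wi}; Koiran \cite{Ko} showed that over the complex field these have the limit theory of generic polynomials.

\section{The setting}

Logarithms are to base $2$. The letter $C$ denotes a positive absolute constant whose value may change.

\subsection{VC-dimension}

Let $\cH$ be a class of functions $\cX\to\{0,1\}$. Its \emph{growth function} $\tau_\cH(k)$ is the maximum, over $x^1,\dots,x^k\in\cX$, of the number of vectors $(h(x^1),\dots,h(x^k))$ with $h\in\cH$. Repetitions are allowed, so $\tau_\cH$ is nondecreasing. The dimension $\VC(\cH)$ is the supremum of all $k$ with $\tau_\cH(k)=2^k$.

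For a distribution $\cD$ on $\cX\times\{0,1\}$ and an i.i.d.\ sample $S$, write $L_\cD(h)$ and $L_S(h)$ for the true and empirical 0-1 losses. The \emph{sample complexity} $k_\cH(\eps,\delta)$ is the least $k$ such that, for every $\cD$ and every sample size $|S|\ge k$,
\[
 \Pr\Big[\,\sup_{h\in\cH}|L_\cD(h)-L_S(h)|\le\eps\Big]\ge1-\delta .
\]
Our classes are Borel families, so these events are universally measurable.

\begin{fct}[{\cite{Ta}; \cite[Theorem 6.8]{SB}}]\label{fct:vc}
For $\eps,\delta\in(0,1)$ we have
\[
 k_\cH(\eps,\delta)\le C\,\frac{1+\VC(\cH)+\log(1/\delta)}{\eps^2}.
\]
If $\VC(\cH)\ge2$ and $\eps,\delta$ are below an absolute constant, the reverse inequality holds with another positive absolute constant.
\end{fct}

\subsection{Networks}

A \emph{dictionary} is a sequence $\bs=(\sigma_1,\sigma_2,\dots)$ of continuous functions on $I$. Finite lists are padded with zeros.

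\begin{dfn}
A \emph{network} $\cC$ has inputs $x_1,\dots,x_n$, weights $w_1,\dots,w_m$ with $m\ge1$, and nodes arranged in nonempty layers $1,\dots,L$. Each node has an \emph{argument} $z$. This is a polynomial of degree at most $2$, with integer coefficients, in the inputs, the weights and the outputs of nodes in earlier layers. The output of the node is one of
\[
 z,\qquad \mathbf 1[z\ge0],\qquad z^{-1}\ \ (\text{with }0^{-1}=0),\qquad [\sigma_i](z).
\]
The last layer consists of one node of the second kind, which gives the label. The network has \emph{size at most $s$}, where $s\ge2$, if $n$, $m$, the number of nodes and all indices $i$ that occur are at most $s$, and all coefficients have absolute value at most $2^s$.
\end{dfn}

The description of $\cC$ contains only the indices $i$, so $\cC$ can be run over any dictionary. There are at most $2^{Cs^4}$ networks of size at most $s$.

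A network is \emph{standard} if each argument has the usual form, a bias plus a weighted sum of some inputs and earlier outputs, with no weight used twice, and each hidden node applies an activation. A standard network with $m\ge2$ weights and activations among $[\sigma_1],\dots,[\sigma_m]$ has size at most $m$, once unused inputs are deleted.

Given Borel sets $\cX\subseteq\R^n$ and $\cW\subseteq\R^m$, let $\cH$ be the class of functions on $\cX$ computed with weights in $\cW$. The main case is $\cX=\R^n$, $\cW=\R^m$.

The \emph{branch} of a node of the second, third or fourth kind is the truth value of $z\ge0$, of $z\ne0$, or of $|z|\le1$, respectively. A node of the first kind has only one branch. A layer is \emph{branching} if it is the last one, or if it contains a node whose branch is not constant on $\cX\times\cW$. We write $B$ for the number of branching layers. Always $1\le B\le L$. For a standard network whose hidden arguments stay in $I$, we have $B=1$.

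\subsection{Semialgebraic sets}

\begin{fct}[Warren \cite{Wa}; see \cite{GJ}]\label{fct:warren}
Any $q\ge1$ real polynomials of degree at most $d\ge1$ realize at most $(22qd)^\nu$ sign vectors in $\{-,0,+\}^q$ on $\R^\nu$.
\end{fct}

\begin{fct}[{\cite{Re}; \cite[Theorem 14.16]{BPR}}]\label{fct:qe}
Let $v,d\ge2$. Consider an existential formula over $\R$ with at most $v$ variables in total, involving at most $v$ polynomials of degree at most $d$. It is equivalent to a Boolean combination of sign conditions on at most $(vd)^{Cv^2}$ polynomials of degree at most $(vd)^{Cv^2}$. If the given polynomials have integer coefficients of bit size at most $t$, the new ones have integer coefficients of bit size at most $t(vd)^{Cv^2}$.
\end{fct}

We also need a crude form of a known estimate for tubes (compare \cite{Wo}). We include a proof in order to have explicit dependence on the dimension.

\begin{lem}\label{lem:tube}
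Let $Q\ne0$ be a real polynomial of degree at most $d\ge1$, let $\xi$ be uniform in $I^\nu$, and let $0<\rho\le1$. The probability that $Q$ has a zero in $\xi+[-\rho,\rho]^\nu$ is at most $(84d)^\nu\rho$.
\end{lem}

\begin{proof}
Let $V$ be the zero set of $Q$. It has measure zero, so there is a grid of mesh $\rho$ with no vertex in $V$. Consider the closed grid cubes that meet $V\cap[-2,2]^\nu$. They involve at most $7/\rho$ grid hyperplanes in each direction.

In each such cube choose a face $F$ of least dimension that meets $V$. Then $\dim F\ge1$, and $V\cap F$ lies in the relative interior of $F$. So this interior contains a connected component of $V\cap\operatorname{aff}F$. There are at most $2^\nu(7/\rho)^{\nu-1}$ possible flats $\operatorname{aff}F$. In each of them $V$ has at most $(2d)^\nu$ components, by Milnor's bound \cite{Mi}. A face belongs to at most $2^\nu$ cubes. Hence there are at most $(8d)^\nu(7/\rho)^{\nu-1}$ cubes.

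In the event in question, $\xi$ is within $\rho$ of one of these cubes in the maximum norm. For a given cube this has probability at most $(3\rho/2)^\nu$.
\end{proof}

\subsection{Interpolation and approximation}

For smooth $h$ on $I$, put
\[
 \|h\|_q=\max_{0\le j\le q}\ \sup_I\frac{|h^{(j)}|}{j!}.
\]

\begin{lem}\label{lem:interp}
If $Z\subseteq I$ has at most $q$ points, then $h$ agrees on $Z$ with a polynomial of degree less than $q$ whose coefficients have absolute value at most $2^q\|h\|_q$.
\end{lem}

\begin{proof}
Enumerate $Z$ as $z_0,z_1,\dots$ and take the Newton interpolant
\[
 \sum_{j<|Z|}h[z_0,\dots,z_j]\prod_{l<j}(z-z_l).
\]
Each divided difference is a value of $h^{(j)}/j!$. The absolute values of the coefficients of the $j$th product sum to at most $2^j$.
\end{proof}

The bound does not depend on how close the points of $Z$ are to one another. This is what will allow arbitrary weights and inputs.

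For $A\ge1$, call a smooth function $f$ on $I$ \emph{$A$-regular} if $|f^{(j)}|\le A^{j+1}(j!)^2$ for all $j\ge0$. This is the Gevrey condition of order $2$. By Cauchy's estimates, every function analytic near $I$ is $A$-regular for some $A$.

\begin{lem}\label{lem:approx}
Let $f$ be $A$-regular and let $r>q\ge1$ be integers. There is a polynomial $R$ with rational coefficients and degree at most $103A^2r^4$ such that $\|f-R\|_q<2^{-r}$.
\end{lem}

\begin{proof}
By Jackson's theorem \cite[Chapter 4]{Ch}, if $N\ge2r$, then any $g\in C^r(I)$ is uniformly within $(\pi/N)^r\sup|g^{(r)}|$ of a polynomial of degree at most $N$. Take $g=f^{(q)}$ and $N=\lceil101A^2r^4\rceil$. The error is at most
\[
 (\pi/N)^rA^{2r}(2r)^{4r}=(16\pi A^2r^4/N)^r<2^{-r}.
\]
Integrate $q$ times, matching the derivatives of $f$ at $0$. Integration from $0$ does not increase the maximum norm on $I$, so we get a suitable $R$ of degree at most $N+q$. The inequality is strict, so the coefficients can be made rational.
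\end{proof}

\section{Sample complexity I}

This section is deterministic. We give a condition on a dictionary that implies an almost linear bound, and verify it for an explicit family.

Let $\cC$ have size at most $s$. A \emph{configuration at scale $s$} consists of $s$ input vectors in $\R^n$ and $s^2$ weight vectors in $\R^m$. Run $\cC$ on each of the $s^3$ pairs of an input vector and a weight vector, and record the branch of every node. The resulting table of at most $s^4$ bits is the \emph{pattern} of the configuration. Let $\Br_s(\cC,\bs)$ be the set of all patterns that occur over the dictionary $\bs$.

\begin{dfn}
A list $\bar p=(p_1,\dots,p_s)$ of real polynomials is a \emph{model} of $\bs$ at scale $s$ if
\[
 \Br_s(\cC,\bs)\subseteq\Br_s(\cC,\bar p)
\]
for every network $\cC$ of size at most $s$. For an integer $K\ge2$, the dictionary is \emph{$K$-tame} if at each scale $s\ge K$ it has a model of degree at most $s^{67}$.
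\end{dfn}

The model may use different inputs, as well as different weights, to realize a pattern. We take many more weight vectors than input vectors so that this freedom costs little.

\begin{prop}\label{prop:tame}
Let $\bs$ be $K$-tame. Consider a network over $\bs$ of size at most $s$, with $m$ weights, depth $L$ and $B$ branching layers. Then, for all $k\ge1$ and $\eps,\delta\in(0,1)$,
\begin{align}
 \tau_\cH(k)&\le(s+k+K)^{CmLB},\label{eq:growth}\\
 \VC(\cH)&\le CmLB\log(s+K),\label{eq:vc}\\
 k_\cH(\eps,\delta)&\le C\,\frac{mLB\log(s+K)+\log(1/\delta)}{\eps^2}.\label{eq:sample}
\end{align}
\end{prop}

\begin{proof}
Put $t=s+k+K$ and $D=t^{67}$, and let $\bar p$ be a model of degree at most $D$ at scale $t$. Choose $t$ points of $\cX$ on which $\cH$ produces $\tau_\cH(t)$ label vectors. Each of the $t^2$ weight vectors can be chosen in $\cW$ to give any one of these. So $\Br_t(\cC,\bs)$, and hence $\Br_t(\cC,\bar p)$, contains at least $\tau_\cH(t)^{t^2}$ patterns which all agree in the non-branching layers.

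We now count the patterns over $\bar p$ with these prescribed bits. A configuration has $nt+mt^2\le(m+1)t^2$ real coordinates. Fix all bits in the first $l$ layers, and consider the configurations having those bits. We claim that in each run the inputs, the weights and the outputs of the first $l$ layers are rational functions of the configuration with a common nonvanishing denominator $G$, where $G$ and all numerators have degree at most $e_l=(3tD)^l$.

This holds for $l=0$ with $G=1$. Suppose it holds for $l$. An argument in layer $l+1$ has the form $P/G^2$ with $\deg P\le2e_l$. Once its branch is fixed, the output of that node is a quotient of polynomials of degree at most $2De_l$, with nonvanishing denominator. There are at most $t$ such nodes. Multiplying all denominators gives degrees at most $e_l+2tDe_l\le e_{l+1}$, which proves the claim.

The branch of a node in layer $l+1$ is determined by the sign of $P$ or of $G^4-P^2$. These have degree at most $4e_l\le e_L$. By Fact \ref{fct:warren}, given the earlier bits, there are at most $(22t^4e_L)^{(m+1)t^2}$ choices for the bits of a branching layer. There is one choice for any other layer. Taking roots of order $t^2$,
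\[
 \tau_\cH(k)\le\tau_\cH(t)\le\big(22t^4(3t^{68})^L\big)^{(m+1)B}.
\]
This gives \eqref{eq:growth}.

If $k$ points are shattered, then $k\le CmLB\log(s+k+K)$. Either $k\le s+K$, or $k\le Cs^3\log(2k)$ and hence $k\le Cs^6$. In both cases $\log(s+k+K)\le C\log(s+K)$. This proves \eqref{eq:vc}, and \eqref{eq:sample} follows from Fact \ref{fct:vc}.
\end{proof}

The next lemma produces models. Its hypothesis permits a different interpolating polynomial for each finite set, while its conclusion gives one that works for all patterns.

\begin{lem}\label{lem:transfer}
Let $s,D\ge2$ and $\nu\le s^5$. Let $p_1(c,z),\dots,p_s(c,z)$ be real polynomials of total degree at most $D$, where $c\in\R^\nu$, and write $\bar p_c=(p_i(c,\cdot))_{i\le s}$. There are an integer $\Delta\le(sD)^{Cs^{10}}$ and a family $\cQ$ of at most $\Delta$ nonzero polynomials in $c$, of degree at most $\Delta$, with the following property.

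Suppose that $\bs$ is a dictionary, that $U\subseteq\R^\nu$ is connected, and that
\begin{enumerate}
\item[(a)] no member of $\cQ$ has a zero in $U$;
\item[(b)] for every $Z\subseteq I$ with $|Z|\le s^4$ there is $c\in U$ such that $p_i(c,z)=\sigma_i(z)$ for all $z\in Z$ and $i\le s$.
\end{enumerate}
Then $\bar p_c$ is a model of $\bs$ at scale $s$ for every $c\in U$.

Moreover, suppose that $t\ge s$ and that, for some positive integer $N\le2^t$, all $Np_i$ have integer coefficients of absolute value at most $2^t$. Then the members of $\cQ$ can be taken with integer coefficients of absolute value at most $2^{t\Delta}$.
\end{lem}

\begin{proof}
For a network $\cC$ of size at most $s$ and a table of bits $\beta$, put
\[
 E_{\cC,\beta}=\{c\in\R^\nu:\beta\in\Br_s(\cC,\bar p_c)\}.
\]
This set has an existential definition. Quantify over the configuration, and over the argument $z$ and the output $y$ of every node in every run. For each node and run, impose the equation defining $z$, the branch prescribed by $\beta$, and the appropriate one of
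\[
 y=z,\qquad y=0,\qquad y=1,\qquad yz=1,\qquad y=p_i(c,z).
\]
There are at most $3s^5$ variables and at most $3s^4$ polynomials, of degree at most $D$. Apply Fact \ref{fct:qe}, after multiplying the last equation by $N$ in the integer case. Let $\cQ$ consist of the nonzero polynomials obtained from all pairs $(\cC,\beta)$. There are at most $2^{Cs^4}$ pairs, so the stated bounds hold.

Now let $\beta\in\Br_s(\cC,\bs)$, and take a configuration realizing it. Let $Z$ be the set of all arguments in its runs that lie in $I$. Then $|Z|\le s^4$, so (b) supplies a point $c\in U$. The functions $[\sigma_i]$ and $[p_i(c,\cdot)]$ agree on $Z$ and outside $I$. By induction on the layers, the runs over $\bar p_c$ coincide with the runs over $\bs$. Thus $E_{\cC,\beta}$ meets $U$. By (a) and connectedness, each member of $\cQ$ has constant sign on $U$. Therefore $U\subseteq E_{\cC,\beta}$, as required.
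\end{proof}

\begin{thm}\label{thm:explicit}
Let $N_0,N_1,\dots\ge2$ be integers with $N_{j+1}\ge N_j^{2^j}$, for example $N_j=2^{2^{j^2}}$, and let
\[
 \lambda(z)=\sum_{j\ge0}\frac{z^j}{N_j}.
\]
The dictionary $(\lambda,\lambda,\dots)$ is $K$-tame for an absolute constant $K$. In particular, every standard network with activation $[\lambda]$, depth $L$ and $m\ge2$ weights satisfies
\[
 k_\cH(\eps,\delta)\le C\,\frac{mL^2\log m+\log(1/\delta)}{\eps^2}.
\]
\end{thm}

\begin{proof}
Write $a_j=1/N_j=2^{-b_j}$, so that $b_j\ge1$ and $b_{j+1}\ge2^jb_j$. Let $s$ exceed a large absolute constant, and put $q=s^4$ and $J=s^{11}$. Apply Lemma \ref{lem:transfer} with $D=s^{12}$ and with every $p_i$ equal to
\[
 p(c,z)=\sum_{j<J}a_jz^j+\sum_{J\le j<J+q}c_jz^j.
\]
Then $\Delta\le s^{Cs^{10}}\le2^{J/2}$. The common denominator $N_0\cdots N_{J-1}$ is at most $2^{2b_{J-1}}$. So the members of $\cQ$ have integer coefficients of absolute value at most $2^{2\Delta b_{J-1}}$. Let $U$ be the box given by $|c_j-a_j|\le a_j/2$ for $J\le j<J+q$.

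We check (a). Let $Q\in\cQ$. Order its monomials lexicographically, with the last variable most significant, and let $c^\alpha$ be the least one. For any other monomial $c^\gamma$ of $Q$, let $j$ be the largest index with $\gamma_j\ne\alpha_j$. Then $\gamma_j>\alpha_j$. On $U$ all coordinates lie in $(0,1)$, so
\[
 \frac{c^\gamma}{c^\alpha}\le c_j\prod_{J\le l<j}c_l^{-\alpha_l}\le2^{1-b_j+2\Delta b_{j-1}}.
\]
Since $b_j\ge2^{J-1}b_{j-1}>6\Delta b_{j-1}$ and $q\le b_{j-1}$, the corresponding term of $Q$ has absolute value at most
\[
 2^{1-b_j+4\Delta b_{j-1}}c^\alpha<2^{-q\Delta}c^\alpha.
\]
There are fewer than $(\Delta+1)^q\le2^{q\Delta}$ such terms, and the coefficient of $c^\alpha$ is a nonzero integer. Hence $Q$ has no zero in $U$.

We check (b). Put $a=(a_J,\dots,a_{J+q-1})$. Then $\lambda(z)=p(a,z)+z^Jh(z)$, where
\[
 h(z)=\sum_{j\ge J+q}a_jz^{j-J},\qquad
 \|h\|_q\le\sum_{j\ge J+q}2^ja_j\le2^{J+q+1}a_{J+q}.
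\]
Given $Z$, Lemma \ref{lem:interp} interpolates $h$ on $Z$ by a polynomial of degree less than $q$ with coefficients of absolute value at most
\[
 2^{J+2q+1}a_{J+q}\le a_{J+q-1}/2.
\]
Adding these coefficients to $a$ gives the required point of $U$.

So there is a model of degree at most $s^{12}$ at scale $s$. The last assertion follows from Proposition \ref{prop:tame} and $B\le L$.
\end{proof}

\section{Sample complexity II}

We now show that almost every dictionary is tame. Fix $A$-regular functions $f_1,f_2,\dots$ and a number $0<\eta\le1$. Any finite list of functions analytic near $I$ qualifies, for a suitable $A$. Let the variables $\xi_{ij}$ be independent and uniform in $I$, and put
\begin{equation}\label{eq:random}
 \sigma_i=f_i+g_i,\qquad g_i(z)=\eta\sum_{j\ge0}\xi_{ij}\frac{z^j}{j!}.
\end{equation}
Each $g_i$ is entire, and it and all its derivatives are bounded by $3\eta$ on $I$. If $f_i$ is analytic near $I$, then $[\sigma_i]$ is restricted analytic. By ``almost every activation'' we mean almost surely under \eqref{eq:random}, whatever the choice of the $f_i$. The dictionary is drawn once, and any number of nodes may share one of its members.

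\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every integer $K\ge C(A+\log(1/\eta))$, the dictionary \eqref{eq:random} is $K$-tame with probability at least $1-2^{-K}$. In particular, it is almost surely $K$-tame for some $K$.

On this event the following holds simultaneously for all networks over $\bs$. If the network has size at most $s$, $m$ weights, depth $L$ and $B\le L$ branching layers, then
\[
 \VC(\cH)\le CmLB\log(s+K).
\]
For every distribution $\cD$ and all $\eps,\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all $h\in\cH$ satisfy $|L_\cD(h)-L_S(h)|\le\eps$ as soon as
\[
 |S|\ge C\,\frac{mLB\log(s+K)+\log(1/\delta)}{\eps^2}.
\]
\end{thm}

\begin{proof}
By Proposition \ref{prop:tame} and a union bound, it suffices to show that at each scale $s\ge K$ there is a model of degree at most $s^{67}$, outside an event of probability at most $2^{-s-1}$. By the choice of $K$, we may assume that $s$ exceeds $A+3$, $\log(1/\eta)$ and a large absolute constant. Put
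\[
 q=s^4,\qquad r=s^{16},\qquad D=s^{67}.
\]

Separate the first $q$ random coefficients of each function from the others. For $i\le s$ let
\[
 u_i(z)=f_i(z)+\eta\sum_{j\ge q}\xi_{ij}\frac{z^j}{j!}.
\]
This function is $(A+3)$-regular. By Lemma \ref{lem:approx}, there is a rational polynomial $R_i$ of degree at most $103(A+3)^2s^{64}\le D$ with $\|u_i-R_i\|_q<2^{-r}$. Choose the first one in a fixed enumeration, so that the choice is measurable.

Condition on all $\xi_{ij}$ with $j\ge q$. The $u_i$ and $R_i$ are now fixed, and $\xi=(\xi_{ij})_{i\le s,\,j<q}$ is uniform in $I^\nu$, where $\nu=s^5$. Apply Lemma \ref{lem:transfer} to
\[
 p_i(c,z)=R_i(z)+\eta\sum_{j<q}c_{ij}\frac{z^j}{j!}.
\]
The resulting family $\cQ$ does not depend on $\xi$, and $\Delta\le s^{Cs^{10}}$. Put
\[
 \rho=\frac{q!\,2^{q-r}}{\eta}\le1,\qquad U=\xi+[-\rho,\rho]^\nu.
\]

Condition (b) always holds. Indeed, $\sigma_i-p_i(\xi,\cdot)=u_i-R_i$. By Lemma \ref{lem:interp}, on any set of at most $q$ points of $I$ this difference agrees with a polynomial $\sum_{j<q}d_{ij}z^j$ with $|d_{ij}|\le2^{q-r}$. The point with coordinates $c_{ij}=\xi_{ij}+j!\,d_{ij}/\eta$ lies in $U$ and has the required property.

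Condition (a) fails only if the product of the members of $\cQ$ has a zero in $U$. This product is nonzero and has degree at most $\Delta^2$. By Lemma \ref{lem:tube}, the conditional probability of failure is at most
\[
 (84\Delta^2)^\nu\rho\le2^{\,Cs^{15}\log s-s^{16}}\le2^{-s-1}.
\]
When (a) holds, $\bar p_\xi$ is a model of degree at most $D$ at scale $s$. The estimate is uniform in the conditioned variables, so it also holds unconditionally.
\end{proof}

For standard networks with one activation, taking $s=m$ and using $B\le L$ gives \eqref{eq:new}. Because we allowed Gevrey functions, the theorem also reaches activations that are not cut off outside an interval.

\begin{cor}\label{cor:line}
Let $\phi$ be $\tanh$, the logistic sigmoid, softplus, SiLU, GELU or ELU. With $g_1,g_2$ as in \eqref{eq:random} and $u(z)=(|z|-1)/(|z|+1)$, put
\[
 \tilde\phi(z)=\begin{cases}\phi(z)+g_1(u(z)),&z\ge0,\\ \phi(z)+g_2(u(z)),&z<0.\end{cases}
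\]
Then $|\tilde\phi-\phi|\le3\eta$ on $\R$. For every integer $K\ge C(1+\log(1/\eta))$, with probability at least $1-2^{-K}$, all standard networks with activation $\tilde\phi$ have sample complexity at most \eqref{eq:new}.
\end{cor}

\begin{proof}
Let $\kappa=0$ for the first two activations and $\kappa=1$ for the others. On $[0,\infty)$ put $F_1(z)=\phi(z)-\kappa z$ and $F_2(z)=\phi(-z)$. In each case $F_i$ is analytic on $[0,\infty)$ and extends holomorphically to the sector $|\arg z|<\pi/8$. There it tends to a constant with error $O(e^{-|z|/2})$.

Let $f_i(u)=F_i((1+u)/(1-u))$, which is analytic on $[-1,1)$. For small $t>0$, the map $u\mapsto(1+u)/(1-u)$ sends the disc of radius $t/4$ about $1-t$ into the part of the sector where $|z|\ge1/t$. Cauchy's estimates give, for $j\ge1$,
\[
 |f_i^{(j)}(1-t)|\le Cj!\,(4/t)^je^{-1/(2t)}\le C8^j(j!)^2 .
\]
Hence $f_1$ and $f_2$ extend to $A$-regular functions on $I$, with $A$ absolute.

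Put $\sigma_i=f_i+g_i$. Given $z$, compute $\theta=\mathbf 1[z\ge0]$ and $v=(1+(2\theta-1)z)^{-1}$. Then $u(z)=1-2v$, and
\[
 \tilde\phi(z)=\kappa\theta z+\theta\,[\sigma_1](1-2v)+(1-\theta)\,[\sigma_2](1-2v).
\]
So a $\tilde\phi$-node can be replaced by six nodes in five layers, with no new weights. Apply Theorem \ref{thm:main} with size at most $6m$ and depth at most $5L$.
\end{proof}

\section{Sample complexity III}

We finish with the two lower bounds. The first combines bit extraction, as in \cite{KS,BMM,Sa,BHLM}, with the approximation of polynomials by finite differences, as in \cite{LLPS}.

\begin{thm}\label{thm:lower}
Let $f$ be smooth on $I$, and suppose there is $z_0\in(-1,1)$ with $f^{(l)}(z_0)\ne0$ for all $l\ge0$. For $L\ge4$ and $m\ge CL$, there is a standard network with activation $[f]$, depth $L$ and at most $m$ weights such that
\[
 \VC(\cH)\ge C^{-1}mL\log(m/L).
\]
This already holds for suitable finite $\cX$ and $\cW$ with $B=1$.
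\end{thm}

The hypothesis holds for every non-polynomial $f$ analytic near $I$, since each derivative has finitely many zeros in $I$. It also holds almost surely for \eqref{eq:random}, with $z_0=0$.

\begin{proof}
As $h\to0$,
\[
 h^{-l}\sum_{j=0}^l(-1)^{l-j}\binom lj f(z_0+jhy)\longrightarrow f^{(l)}(z_0)\,y^l
\]
locally uniformly in $y$. So every polynomial in $y$ of degree at most $d$ is a locally uniform limit of linear combinations of the outputs of the $d+1$ nodes with arguments $z_0+jhy$, $0\le j\le d$. Call these nodes a \emph{block of degree $d$ at $y$}.

Put $R=L-3$ and $n=\lfloor m/4\rfloor$, and let $d=2^b$ be the largest power of two with $26Ld^2\le m$. Use inputs $x_i$ for $1\le i\le n$, and $x'_{lj}$ for $1\le l\le R$ and $1\le j\le b$. With $T_e$ the Chebyshev polynomial of degree $e$, consider the computation
\[
 y_0=\sum_i\omega_ix_i,\qquad y_l=T_d(y_{l-1}),\qquad t_{lj}=T_{2^j}(y_{l-1}),\qquad F=\sum_{l,j}x'_{lj}t_{lj}.
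\]
Let $\cX$ consist of the $nRb$ points where one $x_i$ and one $x'_{lj}$ equal $1$ and all other inputs vanish. At such a point, $F$ is the iterate of order $(l-1)b+j$ of $T_2$, applied to $\omega_i$. The map $T_2(y)=2y^2-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Choosing preimages successively, we can give the first $Rb$ iterates of each $\omega_i$ any nonzero signs. So $F$ realizes every labelling of $\cX$ with strict signs.

To approximate this computation, put a block of degree $1$ at $y_0$ in layer $1$. For $1\le l\le R$, put a block of degree $d$ at $y_{l-1}$ in layer $l+1$, fed by the preceding block. In layer $R+2$ put blocks of degree $2$ at $x'_{lj}\pm t_{lj}$. The final node forms $F$ using
\[
 4x'_{lj}t_{lj}=(x'_{lj}+t_{lj})^2-(x'_{lj}-t_{lj})^2.
\]
The number of weights is at most
\[
 2(n+1)+R(d+1)(d+2)+6Rb(d+4)+1\le2n+13Rd^2\le m.
\]
For each labelling, the argument of the final node converges to $F$ on $\cX$ as $h\to0$, and all hidden arguments converge to $z_0$. For small $h$ the labels are therefore correct and the hidden arguments lie in $I$. Let $\cW$ contain one such weight vector for each labelling. Finally, $nRb\ge C^{-1}mL\log(m/L)$.
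\end{proof}

By Fact \ref{fct:vc}, for almost every activation, every fixed $L\ge4$, large $m$ and small $\eps,\delta$, the largest sample complexity of a standard network of depth $L$ with at most $m$ weights is
\[
 \Theta\left(\frac{m\log m+\log(1/\delta)}{\eps^2}\right).
\]
The same is true for the activations of Theorem \ref{thm:explicit}. Among networks with $B=1$, the bounds also match in the depth: the largest VC-dimension is $\Theta(mL\log m)$ throughout the range $4\le L\le m^{0.99}$.

\smallskip

The second lower bound shows that the exceptional set in Theorem \ref{thm:main}, although null, can be large in the sense of category. A related failure of uniform B\'ezout bounds for analytic curves appears in \cite{GKP}. For $\xi\in I^\N$, write $g_\xi(z)=\sum_{j\ge0}\xi_jz^j/j!$.

\begin{thm}\label{thm:bad}
Let $\Psi\colon\N\to\N$ be any function. For a comeagre set of $\xi\in I^\N$, there are infinitely many $m$ for which some standard network with activation $[g_\xi]$, one input, one hidden layer and $m$ weights has VC-dimension at least $\Psi(m)$.
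\end{thm}

\begin{proof}
The network with one input and $r+1$ hidden nodes has $3r+4$ weights. Let $O_r$ be the set of $\xi$ for which it shatters $\Psi(3r+4)$ points, with the argument of the final node nonzero in all the runs used. The map $\xi\mapsto g_\xi$ is continuous from the product topology to the maximum norm on $I$, so $O_r$ is open. By Baire's theorem, it suffices to show that $\bigcup_{r\ge r_0}O_r$ is dense for every $r_0$.

The finitely supported $\xi$ with all $|\xi_j|<1$ are dense. Take one of them, choose $r\ge r_0$ larger than $\deg g_\xi$, and put $N=\Psi(3r+4)$. Choose small real numbers $h$, $x_1,\dots,x_N$ and $b_E$, for $E\subseteq\{1,\dots,N\}$, which are linearly independent over $\mathbb Q$. The points $x_i+b_E+jh$, for $0\le j\le r$, are then distinct and lie in $(-1,1)$.

Take a polynomial $P$ that vanishes at those points with $j\ge1$, and such that $P(x_i+b_E)$ is $1$ for $i\in E$ and $-1$ otherwise. The finite difference of order $r$ annihilates $g_\xi$, so
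\[
 \sum_{j=0}^r(-1)^j\binom rj(g_\xi+tP)(x_i+b_E+jh)=tP(x_i+b_E).
\]
For small $t>0$ we have $g_\xi+tP=g_{\xi(t)}$ with $\xi(t)\in I^\N$. The displayed identity shows that $\xi(t)\in O_r$, and $\xi(t)\to\xi$ as $t\to0$.
\end{proof}

Each of these activations is restricted analytic, so \eqref{eq:old} applies to it. By Fact \ref{fct:vc}, the constant $\hat C$ there must be at least of order $\Psi(m)/(m\log m)$ for infinitely many $m$, even though the activation and the depth are fixed.

\begin{thebibliography}{BHLM}

\bibitem[AFR]{AFR} N. Alon, P. Frankl and V. R\"odl, \emph{Geometrical realization of set systems and probabilistic communication complexity}, Proc. 26th FOCS (1985), 277--280.

\bibitem[BHLM]{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019), no. 63.

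\bibitem[BMM]{BMM} P. L. Bartlett, V. Maiorov and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.

\bibitem[BW]{BW} P. L. Bartlett and R. C. Williamson, \emph{The VC dimension and pseudodimension of two-layer neural networks with discrete inputs}, Neural Comput. 8 (1996), 625--628.

\bibitem[BPR]{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem[Ch]{Ch} E. W. Cheney, \emph{Introduction to Approximation Theory}, McGraw-Hill, 1966.

\bibitem[CY]{CY} G. Comte and Y. Yomdin, \emph{Zeroes and rational points of analytic functions}, Ann. Inst. Fourier 68 (2018); arXiv:1608.02455.

\bibitem[F+]{Fi} Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich, \emph{Strategic PAC learnability via geometric definability}, arXiv:2605.13426.

\bibitem[GJ]{GJ} P. W. Goldberg and M. R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. 18 (1995), 131--148.

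\bibitem[GKP]{GKP} J. Gwo\'zdziewicz, K. Kurdyka and A. Parusi\'nski, \emph{On the number of solutions of an algebraic equation on the curve $y=e^x+\sin x$, $x>0$, and a consequence for o-minimal structures}, Proc. Amer. Math. Soc. 127 (1999), 1057--1064.

\bibitem[KH]{KH} V. Yu. Kaloshin and B. R. Hunt, \emph{Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I}, Ann. of Math. 165 (2007), 89--170.

\bibitem[KM95]{KM2} M. Karpinski and A. Macintyre, \emph{Bounding VC-dimension for neural networks: progress and prospects}, Proc. EuroCOLT 1995.

\bibitem[KM97]{KM} M. Karpinski and A. Macintyre, \emph{Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks}, J. Comput. System Sci. 54 (1997), 169--176.

\bibitem[Ko]{Ko} P. Koiran, \emph{The theory of Liouville functions}, J. Symbolic Logic 68 (2003), 353--365.

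\bibitem[KS]{KS} P. Koiran and E. D. Sontag, \emph{Neural networks with quadratic VC dimension}, J. Comput. System Sci. 54 (1997), 190--198.

\bibitem[K+]{Kr} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim and S. Brugiapaglia, \emph{Every feedforward neural network definable in an o-minimal structure has finite sample complexity}, arXiv:2605.07097.

\bibitem[LLPS]{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks 6 (1993), 861--867.

\bibitem[Mi]{Mi} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), 275--280.

\bibitem[Ra]{Ra} A. Rainer, \emph{B\'ezout bounds and rational points on quasianalytic graphs}, arXiv:2610.21725.

\bibitem[Re]{Re} J. Renegar, \emph{On the computational complexity and geometry of the first-order theory of the reals, I--III}, J. Symbolic Comput. 13 (1992), 255--352.

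\bibitem[Sa]{Sa} A. Sakurai, \emph{Tight bounds for the VC-dimension of piecewise polynomial networks}, Advances in Neural Information Processing Systems 11 (NIPS 1998).

\bibitem[SB]{SB} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}, Cambridge University Press, 2014.

\bibitem[Ta]{Ta} M. Talagrand, \emph{Sharper bounds for Gaussian and empirical processes}, Ann. Probab. 22 (1994), 28--76.

\bibitem[Us]{Us} A. Usvyatsov, \emph{On sample complexity of neural networks}, arXiv preprint, October 2019.

\bibitem[Wa]{Wa} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem[Wi]{Wi} A. J. Wilkie, \emph{Liouville functions}, Logic Colloquium 2000, Lecture Notes in Logic 19, 2005.

\bibitem[Wo]{Wo} R. Wongkew, \emph{Volumes of tubular neighbourhoods of real algebraic varieties}, Pacific J. Math. 159 (1993), 177--184.

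\end{thebibliography}

\end{document}
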